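# THE UNIFORM WIDTH OF ENTROPY CONCENTRATION UNDER MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The counting argument for maximum entropy says that almost all outcomes compatible with the data have entropy close to the maximum. Jaynes (1979) made this quantitative. For $N$ trials with $n$ possible results and $m$ linear constraints, he found that $2N(H_{\max}-H)$ is asymptotically chi-squared with $n-m-1$ degrees of freedom. For large $n$ and fixed $m$, the range of concentration then has width about $n/2N$.

This width makes no reference to the data, but the limit behind it is taken with the data held fixed. What width can be guaranteed at finite $N$, whatever the data turn out to be? And how many trials are needed before that width is small?

The conditional limit theorems of van Campenhout and Cover (1981) and Csiszár (1984) also hold the data fixed. The closest finite-sample work is that of Oikonomou and Grünwald (2016), who give explicit sufficient values of $N$. They allow a tolerance in the constraints, and their values depend on it. In a continuous setting, Chatterjee (2017) and Nam (2020) showed that under several moment constraints a single observation can carry a finite share of the highest moment. There, with fixed data, the bulk of the sample still follows a maximum entropy law.

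We answer both questions for the natural extension of Jaynes's first example: a die with $n$ faces whose first $m$ moments are given. Here $m\ge2$ is fixed, $n$ is large, and $N\ge n^{3/2}$. We determine the best uniform width to within a constant factor. It is small only when $N$ is large compared with $n^{m-1}$, and it is then of order

$$\frac{n^{m-1}}{N}\log\frac{N}{n^{m-1}} .$$

Thus each further moment multiplies the required number of tosses by $n$.

The lower bound comes from samples with one outlying toss. The upper bound rests on a sharp theorem about rounding a histogram to whole numbers without changing its moments. The general proximity theorems of integer programming (Cook et al., 1986; Eisenbrand and Weismantel, 2020) bound the cost of such rounding by a power of $n$ whose exponent is quadratic in $m$. We show that the true exponent is $m-1$.

## 2. UNIFORM CONCENTRATION THEOREM

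Label the faces $0,1,\dots,n-1$. An *outcome* is a sequence of $N$ faces. It has counts $v_i$, frequencies $f_i=v_i/N$, and entropy $H(f)=-\sum f_i\log f_i$. The *class* defined by data $D_1,\dots,D_m$ consists of the outcomes with

$$\sum_i i^j f_i=D_j,\qquad 1\le j\le m. \tag{1}$$

As in Jaynes (1979), $H_{\max}$ is the maximum of $H$ over all real probability vectors satisfying (1). We call $H_{\max}-H(f)$ the *deficit* of an outcome. Put

$$\varepsilon=\frac{n^{m-1}}{N},\qquad \psi(x)=x\log\frac ex . \tag{2}$$

The function $\psi$ is increasing and concave on $[0,1]$, and $H(f)=\sum\psi(f_i)-1$.

**Uniform Concentration Theorem.** *For each $m\ge2$ there are positive constants $n_0,c,K$ such that the following hold whenever $n\ge n_0$ and $N\ge n^{3/2}$.*

*(a) In every nonempty class, all but a fraction $(N+1)^{-n}$ of the outcomes satisfy*

$$H_{\max}-H\le\begin{cases}K\psi(\varepsilon),&\varepsilon\le1,\\[1mm] \dfrac{\log\varepsilon}{m-1}+K,&\varepsilon\ge1.\end{cases} \tag{3}$$

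*(b) There is a nonempty class in which every outcome satisfies*

$$H_{\max}-H\ge\begin{cases}c\,\psi(\varepsilon),&\varepsilon\le1,\\[1mm] \max\left\{c,\ \dfrac{\log\varepsilon}{m-1}-K\right\},&\varepsilon\ge1.\end{cases} \tag{4}$$

Consider the narrowest 95% concentration range that is valid for all data. Under the hypotheses of the theorem, its width has three properties.

- It tends to zero if and only if $N/n^{m-1}\to\infty$.
- For $N\le n^{m-1}$ it equals $\log n-(\log N)/(m-1)$, up to a bounded term.
- For fixed $n$ it decreases like $N^{-1}\log N$. Jaynes's $N^{-1}$ law therefore cannot be made uniform in the data, with any constant.

We use the following notation. For a vector $a$ indexed by the faces, let $\|a\|=\sum|a_i|$ and $\langle a,P\rangle=\sum a_iP(i)$. Inequalities between vectors, and the vector $|a|$, are taken componentwise. The unit mass at face $i$ is $\delta_i$. We write

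$$a\sim b\quad\text{if}\quad\langle a-b,P\rangle=0\ \text{ for all polynomials $P$ of degree at most } m .$$

Constants implied by $O(\cdot)$ and $\gtrsim$ depend only on $m$ unless stated otherwise, and $n$ is always large in terms of $m$.

**Rounding Theorem.** *Let $m\ge2$ and $n\ge n_0(m)$. Let $w\ge0$ be a real vector, and suppose that $w\sim v^0$ for some integer vector $v^0\ge0$. Then there is an integer vector $v\ge0$ with*

$$v\sim w,\qquad \|v-w\|=O(n^{m-1}). \tag{5}$$

*The order $n^{m-1}$ cannot be reduced.*

The lower bounds in both theorems are proved in Section 3, and the upper bounds in the Appendix.

## 3. EXAMPLES: ONE OUTLYING TOSS

A die with faces $0,\dots,1000$ is tossed $180{,}000$ times. One toss shows 500 and all the others show 1. We are told only the first three moments. With 997 degrees of freedom, the chi-squared formula would place 95% of the compatible outcomes within $0.003$ of $H_{\max}$.

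In fact, as shown below, the data determine the counts, so every compatible outcome has $H<0.0001$. Real solutions are much less restricted. On the five faces $0,1,2,500,1000$, add to the count at face $i$ the amount $6\times10^{10}/\prod_{j\ne i}(i-j)$, where $j$ runs over the other four. This is a multiple of a fourth divided difference, so it preserves the total and the three moments. The new "counts" are approximately

$$60000,\quad 59638.16,\quad 60361.69,\quad 0.03,\quad 0.12 .$$

Hence $H_{\max}>1.098$. The freedom to put an eighth of a toss on a distant face has redistributed two thirds of the sample. Small distant masses are familiar from maximum entropy moment closures (Junk, 1998). Here they produce an entropy that no actual outcome can approach.

**The general construction.** Put $y=\lfloor(n-1)/2\rfloor$. Let $R$ be a monic polynomial of degree $m-1$ that is nonnegative on the faces and whose roots are all faces below $y$. Let $Z$ be its set of roots. Divide $N-1$ tosses as evenly as possible over $Z$, with counts $q^0$, and take the data from

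$$v^0=q^0+\delta_y .$$

*Every outcome in this class has counts $v^0$.* Indeed, its counts $v$ satisfy

$$\langle v,R\rangle=R(y),\qquad \langle v,(y-x)R\rangle=0. \tag{6}$$

Since $R$ increases beyond $y$ and the $v_i$ are nonnegative integers, the first equation excludes every face above $y$. All terms of the second sum are then nonnegative, so $v$ is supported on $Z\cup\{y\}$. This set has at most $m$ points, so the moments determine $v$.

To construct real solutions, take any $q\ge0$ supported below $y$ and put

$$w=q+(1-\alpha)\delta_y+\beta\delta_{2y},\qquad
\alpha=\frac{\langle q,(2y-x)R\rangle}{yR(y)},\qquad
\beta=\frac{\langle q,(y-x)R\rangle}{yR(2y)}. \tag{7}$$

Then $w$ satisfies both equations (6), and

$$0\le\beta\le\alpha\le 2\langle q,R\rangle/R(y). \tag{8}$$

The polynomials $R$, $(y-x)R$ and $1,x,\dots,x^{m-2}$ span those of degree at most $m$. Thus $w\sim v^0$ exactly when

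$$\langle q-q^0,x^j\rangle=\alpha y^j-\beta(2y)^j,\qquad 0\le j\le m-2. \tag{9}$$

If also $\alpha\le1$, then $w\ge0$ and $H_{\max}\ge H(w/N)$.

**Adjacent roots.** Take

$$R(x)=x(x-1)\cdots(x-m+2),\qquad q=q^0+t\,\delta_{m-1}+\eta, \tag{10}$$

where $\eta$ is supported on $Z$, and $t=\kappa\min(N,n^{m-1})$ for a small constant $\kappa=\kappa(m)>0$.

The numbers $\alpha,\beta$ do not depend on $\eta$ and are $O(t/n^{m-1})$. So (9) is a fixed Vandermonde system for $\eta$ with right side $O(t)$, and its solution has $\|\eta\|=O(t)$. For small $\kappa$ we therefore have $\alpha<1$, and both $q_i$ and $q_i^0$ exceed $N/4m$ on $Z$.

Put $\tau=t/N$ and compare $\sum\psi(w_i/N)$ with $\sum\psi(v^0_i/N)$. Face $m-1$ gains $\psi(\tau)$. The faces in $Z$ lose $O(\tau)$, which is at most $\psi(\tau)/4$ for small $\kappa$. The only other loss is at face $y$, and it is at most

$$\frac{\alpha}{N}\log(eN)=O\!\left(\frac{\tau}{n^{m-1}}\right)\left(\log\frac e\tau+\log t\right).$$

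Since $t\le n^{m-1}$, this too is at most $\psi(\tau)/4$ for large $n$. Every outcome in the class therefore has deficit at least

$$\tfrac12\psi(\tau)\ge\tfrac{\kappa}{2}\,\psi(\min(1,\varepsilon)). \tag{11}$$

This proves the first line of (4), and the bound $c$ in the second. When $N\ge n^{m-1}$ we also have $\|w-v^0\|\ge\kappa n^{m-1}$, so (5) is sharp.

Note that $w$ has $m+2$ positive entries. No nonzero polynomial of degree at most $m$ vanishes on its support, so the data lie in the interior of the set of possible moments. The maximum entropy distribution thus has the usual exponential form, with finite Lagrange multipliers.

**Separated roots.** It remains to prove the logarithmic bound in (4). Put $\sigma=\lfloor\kappa\varepsilon^{1/(m-1)}\rfloor$, with a new small constant $\kappa\le1$. We may assume that $\sigma$ exceeds any given constant, since otherwise $\varepsilon$ is bounded and the claim is trivial. Note that $\sigma/n\le N^{-1/(m-1)}$, which is small.

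Write $m-1=2h+b$ with $b\in\{0,1\}$, and take

$$R(x)=x^b\prod_{k=1}^h(x-k\sigma)^2 .$$

Let $\nu$ be the uniform distribution on $Z/\sigma$, a subset of $[0,m]$ that depends only on $m$.

A polynomial that is nonnegative on $[0,m]$ and vanishes on $Z/\sigma$ has at least $2h+b=m-1$ roots, counted with multiplicity. Hence the moments of $\nu$ of orders $0,\dots,m-2$ lie in the interior of the cone of moments of positive measures on $[0,m]$. The moments of strictly positive continuous densities form a dense convex subset of this cone, and so include its interior. Fix such a density $g$, depending only on $m$, with the same moments as $\nu$ up to order $m-2$.

We seek a solution of the form

$$q_i=\frac N\sigma\big[g(i/\sigma)+\pi(i/\sigma)\big],\qquad 0\le i<m\sigma,$$

where $\pi$ is a polynomial of degree at most $m-2$. Divide the $j$th equation of (9) by $N\sigma^j$. The result is a square linear system for the coefficients of $\pi$, with three kinds of terms.

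- The terms from $q$ are Riemann sums for $\int_0^m\xi^j(g+\pi)\,d\xi$.
- The term from $q^0$ is $\int\xi^j\,d\nu+O(1/N)$.
- The terms from $\alpha$ and $\beta$ have coefficients $O((\sigma/n)^{m-1-j})=O(\sigma/n)$.

As $\sigma$ and $N$ grow, the system therefore tends to $\int_0^m\xi^j\pi\,d\xi=0$, $0\le j\le m-2$. That system is nonsingular, with solution zero. So ours has a solution with $|\pi|\le\min g$ on $[0,m]$, which gives $0\le q_i=O(N/\sigma)$. By (8),

$$\alpha=O(N\sigma^{m-1}/n^{m-1})=O(\kappa^{m-1}),$$

and this is less than 1 for small $\kappa$.

Since $\|q\|\ge N-1$, we get $H_{\max}\ge\log\sigma-O(1)$. Every outcome in the class uses at most $m$ faces and so has $H\le\log m$. Its deficit is at least $(\log\varepsilon)/(m-1)-O(1)$. Taking the better of the two examples completes the proof of (b).

## 4. DATA OF FINITE PRECISION

One might suspect that the effect requires exact knowledge of the moments. It survives a fixed tolerance.

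*For each $m\ge3$ there are $\delta,c'>0$ with the following property. Let $n$ be large, and take the example (10) with $N=R(y)$, a number of order $n^{m-1}$. Then every outcome whose moments are each within $\delta$ of the $D_j$ has $H\le H_{\max}-c'$.*

To prove this, let $v$ be the counts of such an outcome and $y'$ the largest face it shows. Since $N=R(y)$,

$$\langle v,R\rangle\le(1+O(\delta))N,\qquad
y'\langle v,R\rangle\ge\langle v,xR\rangle\ge(y-O(\delta))N .$$

Hence $y'\ge(1-O(\delta))y$, and so $R(y')\ge(1-O(\delta))N$. The other $N-1$ tosses therefore contribute only $O(\delta N)$ to $\langle v,R\rangle$. Outside $Z$ we have $R(i)\ge i\ge1$, so for large $n$

$$\sum_{i\notin Z}f_i\le\sum_{i\notin Z}if_i\le O(\delta)+\frac nN=O(\delta).$$

Apply the inequality $-f_i\log f_i\le f_i\log(1/a)+a$ with $a=\delta2^{-i}$. It shows that the faces outside $Z$ contribute $O(\delta\log(1/\delta))$ to the entropy. Since $Z$ has $m-1$ faces,

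$$H\le\log(m-1)+O\big(\delta\log(1/\delta)\big).$$

On the other hand, $\varepsilon\ge1$ here, so (11) gives $H_{\max}\ge\log(m-1)+\kappa/2-o(1)$. A small fixed $\delta$ now gives the claim.

## 5. CONCLUSION

The chi-squared law for the deficit is derived by replacing a sum over integer counts with an integral. Under $m\ge3$ moment constraints, and for suitable data, there may be no integer solution anywhere near the entropy maximum until $N$ is large compared with $n^{m-1}$. Beyond that point concentration holds for all data, and (3) gives the best possible order for its width.

The extremal data vary with $N$, so they do not contradict the limit theorem for fixed data. They show how far it can be turned into a guarantee depending only on $n$, $m$ and $N$. We have not treated $m=1$ or $N<n^{3/2}$, and we have not determined how the constants grow with $m$.

## APPENDIX

We prove the two upper bounds. The plan is to set aside a few tosses that can later cancel any small rounding error, and to pay for them out of a *reservoir* of real mass. Setting a structure aside in advance is the absorbing method of combinatorics (Rödl, Ruciński and Szemerédi, 2006). Our absorber is made of finite differences, as in work on the easier Waring problem (Wright, 1934).

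For $u\ge0$ write $\|P\|_u=\langle u,|P|\rangle$, and let $\|P\|_\infty$ be the maximum of $|P|$ over the faces. We use two standard facts.

*Duality.* Suppose $|\langle a,P\rangle|\le L\|P\|_u$ for all $P$ in a linear space $V$. Then some vector $b$ with $|b|\le Lu$ has $\langle b,P\rangle=\langle a,P\rangle$ on $V$. This is the Hahn–Banach theorem in $L^1(u)$.

*Partial rounding.* Every $w\ge0$ satisfies $w\sim v+\varphi$, where $v\ge0$ is an integer vector, $\|v-w\|\le n$, and $0\le\varphi\le1$ has at most $m+1$ nonzero entries, all in the support of $w$. To see this, take the integer and fractional parts of a vertex of the polytope $\{w'\sim w:\lfloor w\rfloor\le w'\le\lceil w\rceil\}$; compare Beck and Fiala (1981).

### Reservoirs

Call $u\ge0$ a *reservoir* if its mass $M=\|u\|$ is at least $n$ and

$$\|P\|_\infty\le A\|P\|_u\qquad(\deg P\le m-1), \tag{A1}$$

$$n^{m-1}(1+\ell)\le A\|Q\|_u . \tag{A2}$$

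Condition (A2) is required for every monic $Q$ of degree $m$ with all roots in $[0,n-1]$, where $\ell$ is the distance between its extreme roots. The constant $A=A(m)\ge1$ is fixed by the next lemma.

**Lemma 1.** *For a suitable $A$, the following are reservoirs:*

*(i) $u=|z|$, where $z\sim0$ and $\|z\|=n^{m-1}$;*

*(ii) any $u\ge0$ of mass $M\ge\max\{n,(n/\sigma)^{m-1}\}$ with all $u_i\le M/\sigma$, where $\sigma\ge4m$.*

*Proof.* A root of modulus greater than $2n$ contributes a factor whose modulus varies by a ratio of at most 3 over the faces. Such factors may be deleted when comparing $\|P\|_\infty$ with $\|P\|_u$. So let $P$ be monic of degree $d\le m$, with all roots of modulus at most $2n$. Then $\|P\|_\infty\le(3n)^d$. The case $d=0$ is trivial, so assume $d\ge1$.

Move each root to the nearest face. This gives a monic polynomial $P_0$ with $|P_0|\le2^d|P|$ on the faces. Let $S$ be its set of roots and $\ell_0$ the diameter of $S$. When $P$ is one of the polynomials $Q$ in (A2), we have $\ell\le\ell_0+1$.

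(i) Put $\lambda=\max(1,\ell_0/2)$. At faces outside $S$ we have $|P_0|\ge\lambda$. For $k\in S$ let

$$L_k(x)=\prod_{j\in S,\ j\ne k}(x-j).$$

Then $|L_k(k)|\ge\lambda$, and $|L_k(i)|\le|P_0(i)|$ at every face $i\ne k$. Since $\langle z,L_k\rangle=0$, it follows that $\lambda|z_k|\le\|P_0\|_u$. Adding the contributions from $S$ and from its complement gives

$$\lambda n^{m-1}\le(m+1)\|P_0\|_u ,$$

which implies (A1) and (A2).

(ii) The bound on the $u_i$ forces $\sigma\le n$. At most $m(\sigma/4m+1)\le\sigma/2$ faces lie within $\sigma/8m$ of $S$, and they carry at most half the mass. At each other face, every factor of $P_0$ has modulus at least $\sigma/8m$, and one factor also has modulus at least $\ell_0/2$. Hence

$$\|P_0\|_u\gtrsim M\sigma^{d-1}(\sigma+\ell_0).$$

This gives (A2). It also gives

$$\|P\|_u\gtrsim M(\sigma/n)^{\deg P}\,\|P\|_\infty\qquad(\deg P\le m), \tag{A3}$$

and hence (A1). The lower bound on $M$ was not used for (A3). ∎

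### The absorber

**Lemma 2.** *Let $x_0$ be a face, let $1\le s\le n$, and let $B\ge1$. There is an integer vector $a\ge0$ such that*

$$\|a\|=O(\log n),\qquad\langle a,|x-x_0|^j\rangle=O(s^j)\quad(1\le j\le m), \tag{A4}$$

*with constants depending on $m$ and $B$, and such that the following holds. If $r$ has the same moments of orders $0,\dots,m$ as some integer vector, and*

$$|\langle r,(x-x_0)^j\rangle|\le Bs^j\qquad(0\le j\le m), \tag{A5}$$

*then $r\sim g$ for an integer vector $g$ with $|g|\le a$.*

*Proof.* By reflection, assume $x_0\le(n-1)/2$. Let $2^L$ be the largest power of two not exceeding $\max(1,s/4m)$.

For $1\le j\le m$ and $0\le l\le jL$, write $2^l=h_1\cdots h_j$, where each $h_k$ is a power of two not exceeding $2^{\lceil l/j\rceil}$. Let $g_{jl}$ be the coefficient vector of the polynomial

$$T^{x_0}(T^{h_1}-1)\cdots(T^{h_j}-1).$$

Its degree is at most $x_0+m2^L\le n-1$, so $g_{jl}$ is supported on the faces. Put also $g_{00}=\delta_{x_0}$.

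Pairing with $g_{jl}$ takes a $j$-fold finite difference. So for the polynomials $E_k(x)=\binom{x-x_0}{k}$,

$$\langle g_{jl},E_k\rangle=0\quad(k<j),\qquad\langle g_{jl},E_j\rangle=2^l .$$

The vector $a^*=\sum_{j,l}|g_{jl}|$ satisfies (A4). Indeed, there are $O(\log n)$ terms, each of bounded mass, and for $j,k\ge1$

$$\sum_l\langle|g_{jl}|,|x-x_0|^k\rangle\le\sum_{l\le jL}2^j\big(j2^{\lceil l/j\rceil}\big)^k=O(s^k).$$

The numbers $\langle r,E_k\rangle$ are integers of size $O(s^k)$. We remove them in the order $j=0,1,\dots,m$. At stage $j$, write the current value of $\langle r,E_j\rangle$ as $\sum_{l\le jL}d_l2^l$ with bounded integer digits $d_l$. This is possible because $s^j=O(2^{jL})$. Then subtract $\sum_l d_lg_{jl}$ from $r$. The $j$th value becomes zero, and the earlier ones remain zero. For $k>j$ the $k$th value changes by $O(s^k)$, since $0\le E_k(i)\le(i-x_0)^k$ at faces $i\ge x_0$.

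The total $g$ that has been subtracted has the same moments as the original $r$. Take $a$ to be $a^*$ multiplied by an integer bound for all the digits. This bound depends only on $m$ and $B$. ∎

### Rounding with a reservoir

**Lemma 3.** *There is $K_0=K_0(m)\ge1$ with the following property. Let $u$ be a reservoir of mass $M$. Suppose that $w\ge K_0u$ and that $w\sim v^0$ for some integer vector $v^0$. Then there is an integer vector $v\ge0$ with $v\sim w$ and $\|v-w\|=O(M)$.*

*Proof. Step 1: the scale of the absorber.* Let $Q$ minimize $\|Q\|_u$ among monic real polynomials of degree $m$. Moving each root to the nearest point of $[0,n-1]$ does not increase $|Q|$ at any face. So a minimizer exists with all its roots in that interval. Put

$$\Lambda=\|Q\|_u,\qquad s=\min(n,\Lambda^{1/m}).$$

By (A2), $\Lambda\gtrsim n^{m-1}(1+\ell)\ge(1+\ell)^m$. Thus $s\ge1$ for large $n$, and

$$\ell=O(s),\qquad n^{m-1}=O(s^m). \tag{A6}$$

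Write any $P$ of degree at most $m$ as $P=\gamma Q+P_1$, with $\deg P_1\le m-1$. Minimality gives $|\gamma|\Lambda\le\|P\|_u$, and hence $\|P_1\|_u\le2\|P\|_u$. With (A1) this yields

$$|\gamma|s^m\le\|P\|_u,\qquad\|P_1\|_\infty\le2A\|P\|_u. \tag{A7}$$

*Step 2: its position.* Let $J$ be the set of faces where $|Q|\le2A\Lambda$, and let $u'$ be the restriction of $u$ to $J$. The mass of $u$ outside $J$ is at most $1/(2A)$. So (A1) gives

$$\|P\|_\infty\le2A\|P\|_{u'}\qquad(\deg P\le m-1). \tag{A8}$$

Each face in $J$ lies within $O(s)$ of a root of $Q$. By (A6), the set formed by $J$ and these roots has diameter $O(s)$.

There is a face $x_0\in J$ such that

$$|P(x_0)|\log n=O(\|P\|_u)\qquad(\deg P\le m). \tag{A9}$$

If some face has $u_i\ge\log n$, it lies in $J$ and serves as $x_0$. Otherwise (A3) applies with $\sigma=n/\log n$, because $M\ge n$. It gives $\|P\|_u\gtrsim n(\log n)^{-m}\|P\|_\infty$, and any face in $J$ serves.

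*Step 3: paying for the absorber.* Take $a$ from Lemma 2 for this $x_0$ and $s$, with the constant $B=B(m)$ found in Step 5. For $\deg P\le m$,

$$\langle a,P\rangle=\|a\|P(x_0)+\gamma\langle a,Q-Q(x_0)\rangle+\langle a,P_1-P_1(x_0)\rangle .$$

Each of the three terms is $O(\|P\|_u)$.

- For the first, use (A4) and (A9).
- For the second, the coefficient of $(x-x_0)^j$ in $Q$ is $O(s^{m-j})$, so (A4) and (A7) apply.
- For the third, interpolation at $m$ nearly equally spaced faces gives $|P_1(i)-P_1(x_0)|=O(\|P_1\|_\infty|i-x_0|/n)$. Again use (A4) and (A7).

By duality there is a vector $b\sim a$ with $|b|\le K_1u$, where $K_1$ depends only on $m$ and $B$.

*Step 4: rounding most of the mass.* Put $K_2=4A(m+1)$ and $K_0=K_1+K_2$. Then

$$w_1=w-b-K_2u'\ge0 .$$

Partial rounding gives $w_1\sim v_1+\varphi$.

For each $i$ with $\varphi_i\ne0$, the polynomial $Q$ takes the value $\varphi_iQ(i)$ somewhere between $i$ and one of its roots. Since $|Q'|\le mn^{m-1}$ on $[0,n-1]$, there is a face $y_i$ with

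$$|Q(y_i)-\varphi_iQ(i)|\le mn^{m-1}.$$

Put $v_2=\sum\delta_{y_i}$ and $\omega=\varphi-v_2$. By (A6),

$$\|\omega\|\le2(m+1),\qquad\langle\omega,Q\rangle=O(s^m). \tag{A10}$$

*Step 5: reducing the error to the scale $s$.* Suppose first that $s<n$. By (A8), (A10) and duality, there is $\omega'$ with $|\omega'|\le K_2u'$ that agrees with $\omega$ on all polynomials of degree below $m$. Moreover $|\langle\omega',Q\rangle|\le K_2\Lambda=K_2s^m$. Hence $\omega-\omega'$ has zero moments below order $m$, and

$$\langle\omega-\omega',(x-x_0)^m\rangle=\langle\omega-\omega',Q\rangle=O(s^m).$$

If $s=n$, put $\omega'=0$. In both cases

$$\langle\omega-\omega',(x-x_0)^j\rangle=O(s^j)\qquad(0\le j\le m).$$

The vector $K_2u'+\omega'$ is nonnegative and supported on $J$. Partial rounding gives $K_2u'+\omega'\sim v_3+\varphi'$, with $\varphi'$ supported on $J$ and $\|\varphi'\|\le m+1$. Therefore

$$r=\omega-\omega'+\varphi'$$

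satisfies (A5) for some $B$. The estimates that give $B$ involve neither $a$ nor $K_1$. So $B$ depends only on $m$, and its use in Step 3 is not circular.

*Step 6: absorption.* Collecting terms,

$$w\sim v_1+v_2+v_3+a+r .$$

Since $w\sim v^0$, the vector $r$ has the moments of an integer vector. Lemma 2 gives an integer vector $g\sim r$ with $|g|\le a$. Then

$$v=v_1+v_2+v_3+a+g$$

is a nonnegative integer vector with $v\sim w$. Finally,

$$\|v-w\|\le\|v_1-w_1\|+\|w_1-w\|+\|v_2\|+\|v_3\|+2\|a\|=O(M).\qquad∎$$

### Proof of the Rounding Theorem

Put $z=v^0-w$. If $\|z\|\le2K_0n^{m-1}$, take $v=v^0$. Otherwise $\theta=K_0n^{m-1}/\|z\|$ is less than $1/2$, and

$$w'=(1-\theta)w+\theta v^0\ge\theta(w+v^0)\ge\theta|z| .$$

By Lemma 1(i), the last vector is $K_0$ times a reservoir of mass $n^{m-1}$. Apply Lemma 3 to $w'$. Since $w'\sim w$ and $\|w'-w\|=K_0n^{m-1}$, this proves (5). ∎

### Proof of the Uniform Concentration Theorem, part (a)

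Let $p$ be the maximum entropy distribution. Let $f$ be a frequency vector of the class that is nearest to $p$, and put $\rho=\|f-p\|$. By the Rounding Theorem, $\rho=O(\varepsilon)$. The usual continuity bound for entropy would now lose a factor $\log n$. We avoid this loss by showing that small probabilities, if they carry much mass, make the rounding cheaper.

Put $\mu(\tau)=\sum_{i:\,p_i\le\tau}p_i$. We claim that for all $\tau>0$,

$$\min\{\rho,\mu(\tau)\}=O\!\left(\varepsilon^{1/m}\tau^{1-1/m}+\frac nN\right). \tag{A11}$$

Let $\sigma=(\varepsilon/\tau)^{1/m}$, so that $\varepsilon^{1/m}\tau^{1-1/m}=\sigma\tau=\varepsilon\sigma^{1-m}$. If $\sigma<4m$, the claim follows from $\rho=O(\varepsilon)$. Otherwise put

$$M=n+(n/\sigma)^{m-1}=n+N\sigma\tau .$$

If $N\mu(\tau)\le K_0M$, the claim is immediate. If not, set $u_i=Mp_i/\mu(\tau)$ where $p_i\le\tau$, and $u_i=0$ elsewhere. Then

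$$\|u\|=M,\qquad K_0u\le Np,\qquad u_i\le N\tau\le M/\sigma .$$

Lemmas 1(ii) and 3 give $N\rho=O(M)$. This proves (A11).

Now $\psi$ is increasing, and $\psi(f_i)\ge f_i\log(e/p_i)$ when $f_i<p_i$. Therefore

$$H(p)-H(f)\le\sum_{i:\,f_i<p_i}(p_i-f_i)\log\frac e{p_i}\le\int_0^\infty\min\{\rho,\mu(e^{1-t})\}\,dt .$$

Since $\mu(\tau)\le n\tau$, the range $t>1+\log N$ contributes at most $n/N$. On the remaining range use (A11), together with $\mu\le1$ and $\rho=O(\varepsilon)$. For some $K_3=K_3(m)$ we obtain

$$H(p)-H(f)\le\int_0^\infty\min\left\{1,\ K_3\varepsilon,\ K_3\varepsilon^{1/m}e^{-(1-1/m)t}\right\}dt+O\!\left(\frac{n\log N}{N}\right). \tag{A12}$$

If $\varepsilon\le1$, split the integral at $t=\log(1/\varepsilon)$ to see that it is $O(\psi(\varepsilon))$. If $\varepsilon\ge1$, split it at $t=(\log\varepsilon)/(m-1)$ to see that it is at most $(\log\varepsilon)/(m-1)+O(1)$.

It remains to pass from $f$ to the typical outcome. There are at most $(N+1)^n$ frequency vectors. One with entropy $H$ is realized by between $(N+1)^{-n}e^{NH}$ and $e^{NH}$ outcomes (Cover and Thomas, 2006, Section 11.1). So the fraction of the class with entropy below

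$$H(f)-\frac{3n\log(N+1)}N$$

is at most $(N+1)^{-n}$.

Finally, $N\ge n^{3/2}$ gives $\log N\le3\log(N/n)$, and so $n\log N/N\le3\psi(n/N)$. This is always bounded. When $\varepsilon\le1$ it is at most $3\psi(\varepsilon)$, because $n/N\le\varepsilon$. Together with (A12), this proves (3). ∎
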